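# Can Width or Depth Rescue a Fully Stochastic ReLU Network?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fully connected ReLU networks whose weights and biases are independent Gaussians with means in $[-B,B]$ and standard deviations at least $\sigma$, where $0<\sigma\le1\le B$. We prove that, at every width and every depth, their predictive variance grows at least linearly with the magnitude of their predictive mean. At a given input $x\in[-1,1]^d$, the least mean squared error to a target $y$ is of order $\sigma^2+\sigma^3|y|/B_x$, up to a factor $1+\log(1/\sigma)$, for an explicit $B_x\in[B,B\sqrt{d+1}]$. One hidden layer attains this rate. The obstruction also holds in probability, so these networks are not universal even in the sense of weak convergence, and even with the output bias removed. Making only the output layer deterministic restores universality in that sense.

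## 1 Introduction

Sharma et al. (2023) proved that a Bayesian neural network (BNN) needs very little randomness to be expressive. Given a few Gaussian biases, an otherwise deterministic network is a *universal conditional distribution approximator* (UCDA). Their construction carries an exact copy of the input through deterministic units. They point out that it does not cover networks in which every parameter is noisy and has a bounded mean. They suggest that such networks are not UCDAs, since a noisy layer of finite width loses information about its input, and they support this with an experiment.

How far can their theorem be pushed towards full stochasticity? A noisy output bias rules out targets of very low variance, but this says nothing about noisy targets, or about networks without that bias. Loss of information does not settle the question either, because a wide layer can hold many copies of its input. Moreover, a ReLU unit with a very negative pre-activation fires rarely and, when it does, outputs a tiny value. Many such units can carry a large signal while picking up little noise from their outgoing weights. One might hope that repeating this over many layers would suppress the noise altogether.

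We show that it cannot (§4). Each layer of tiny, predictable activations requires an even finer layer before it, and this demand cannot be met at the input. We then show that the obstruction disappears once the output layer is deterministic (§5).

For mean-field Gaussian ReLU networks with bounded means and a fixed noise floor, our contributions are:

(i) An anti-concentration inequality for the output, with no dependence on width or depth. It rules out universality and determines the least achievable error at a given input in $[-1,1]^d$ up to a logarithmic factor.

(ii) A universal construction, in the sense of weak convergence, in which every hidden parameter is noisy and only the output layer is deterministic.

## 2 Background

**Fully Stochastic Networks** A network with $L\ge1$ hidden layers computes
$$h^0=x\in\mathbb R^d,\qquad h^\ell=(W^\ell h^{\ell-1}+b^\ell)_+\quad(1\le\ell\le L),\qquad f(x)=\langle w,h^L\rangle+b.$$
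Let $\mathcal F(B,\sigma)$ be the set of all such networks, of any finite depth and widths, whose weights and biases are independent Gaussians with means in $[-B,B]$ and standard deviations at least $\sigma$. This is the mean-field family (Blundell et al., 2015) with a noise floor. Variances may differ between parameters and need no upper bound. We assume $0<\sigma\le1\le B$, which can always be arranged by enlarging the family. For vector outputs, our lower bounds apply to each coordinate.

**Universality** Following Sharma et al. (2023), a conditional distribution has a *continuous generator* if $Y\mid X=x$ is distributed as $\tilde f(Z,x)$, with $Z\sim\mathcal N(0,I_m)$ and $\tilde f$ continuous. We call a family a UCDA if it approximates all such distributions, uniformly on compact input sets, in the bounded-Lipschitz metric $d_{\rm BL}$. This metric describes weak convergence. The approximation guarantee of Sharma et al. implies this one, so our negative results apply to their notion too.

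**Notation** Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. We write
$$B_x=B\max\Big\{1,\frac{1+\|x\|_1}{1+\|x\|_2^2}\Big\},\qquad \Lambda=B_x+\log\frac1\sigma,\qquad T_*=\frac{\Lambda}{\sigma^2}.$$
For a vector $h$, let $K(h)$ be its number of non-zero entries, and let $\rho(h)=(1+\|h\|_2^2)^{1/2}$.

## 3 Related Work

**Expressivity of Mean-Field Networks** Foong et al. (2020) and Farquhar et al. (2020) prove universality results with two hidden layers by letting weight variances tend to zero. Foong et al. also restrict the variance functions of mean-field Gaussian networks with one hidden layer. They give an obstruction at any depth for dropout applied to the inputs, where redundancy cannot help because each input is dropped only once. Coker et al. (2022) study the network that variational inference selects, whereas we bound every member of the family.

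**Partially Stochastic Networks** Our starting point is Sharma et al. (2023). Calvo-Ordoñez et al. (2024) extend their analysis to infinitely deep models. Linhard and Filippone (2026) give a sufficient condition for universality with strictly monotone activations. It requires deterministic first-layer units and lets the variances in later layers shrink. They also report an experiment in which randomising every weight at fixed scales fails. We know of no earlier lower bound for $\mathcal F(B,\sigma)$ that covers all widths and depths.

**Computing With Noise** Suppressing noise through redundancy goes back to von Neumann (1956), and Manita et al. (2022) prove universality for dropout networks. Lower bounds for noisy circuits and binary networks often use contraction of information (Evans and Schulman, 1999; Zhou et al., 2021). Our argument must differ, since the hidden layers here can preserve the input arbitrarily well (§5). Bounded means and noise floors also arise as hardware constraints in photonic BNNs (Borras et al., 2026).

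## 4 Expressivity of Fully Stochastic Networks

We use two published results, which we state first.

**Lemma 1** (Densities of Sums; Rudelson and Vershynin, 2015, Theorem 1.2). *If $X_1,\dots,X_k$ are independent with densities at most $1$, and $\alpha\in\mathbb R^k$ is non-zero, then $\sum_j\alpha_jX_j$ has density at most $\sqrt2/\|\alpha\|_2$.*

**Lemma 2** (Universal Approximation; Leshno et al., 1993). *Deterministic ReLU networks with one hidden layer approximate any continuous function on a compact subset of $\mathbb R^k$ uniformly.*

Our main result limits how tightly a fully stochastic network can concentrate its output.

**Theorem 1** (Anti-Concentration at Every Width and Depth). *Let $0<\sigma\le1\le B$. For every $f\in\mathcal F(B,\sigma)$, $x\in\mathbb R^d$, $y\ne0$ and $\delta\ge\sigma$,*
$$\mathbb P\big(|f(x)-y|\le\delta\big)\le C\left(\frac{\Lambda\,\delta^2}{\sigma^3|y|}\right)^{1/7}.$$

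All proofs are in the Supplement. Informally, a prediction of size $|y|$ must have a spread of order at least $\sqrt{|y|}$, as it would if it were formed by counting independent random events. The coefficient in this shot-noise law is close to optimal.

**Theorem 2** (The Least Achievable Error). *Let $0<\sigma\le1\le B$, $x\in[-1,1]^d$ and $y\in\mathbb R$. Then*
$$c\left(\sigma^2+\frac{\sigma^3|y|}{B_x+\log(1/\sigma)}\right)\ \le\ \inf_{f\in\mathcal F(B,\sigma)}\mathbb E\,(f(x)-y)^2\ \le\ 9\sigma^2+\frac{4\sigma^3|y|}{B_x}.$$
*The lower bound holds for every $x\in\mathbb R^d$. The upper bound is achieved by a network with one hidden layer and $\mathbb Ef(x)=y$.*

Taking $y=\mathbb Ef(x)$ gives a lower bound on the predictive variance. The two bounds match up to an absolute constant whenever $B\ge\log(1/\sigma)$. In general, depth improves on one hidden layer by at most a factor $C(1+\log(1/\sigma))$.

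**Corollary 1** (Failure of Universality). *Fix $0<\sigma\le1\le B$ and $x\in\mathbb R^d$.*

*(a) Let $\xi$ be any real random variable. For all sufficiently large $|y|$, the law of $y+\xi$ is not a weak limit of laws of $f(x)$ with $f\in\mathcal F(B,\sigma)$. Its total variation distance from this set of laws tends to $1$ as $|y|\to\infty$.*

*(b) Remove the output bias, leaving $g(x)=\langle w,h^L\rangle$. For every $y\neq0$,*
$$\sup_{\mathcal F(B,\sigma)}\mathbb P(|g(x)-y|\le\delta)\to0\quad\text{as }\delta\to0.$$

Part (a) applies to Gaussian regression at any fixed noise level, even one far above $\sigma$. Part (b) shows that, without the output bias, the family cannot approximate any non-zero constant, however small. In neither case is it a UCDA.

The proofs rest on a statement about hidden layers. The output weights add variance at least $\sigma^2\|h^L\|_2^2$. An accurate prediction therefore needs a last layer with small norm and many active units. Define
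$$G(T,\kappa)=\big\{h\ge0:\ K(h)\ge T^2\rho(h)^2,\quad \rho(h)^2\le\kappa\le K(h)\big\}.$$
The first condition says that the layer is *fine*: its active units typically have size at most $1/T$. The second says that its size is roughly *predictable*, since the number $\kappa$ is fixed before the weights are sampled.

**Proposition 1** (No Layer Is Both Fine and Predictable). *For every network in $\mathcal F(B,\sigma)$, input $x$, hidden layer $\ell$, $\kappa>0$ and $T\ge T_*$,*
$$\mathbb P\big(h^\ell\in G(T,\kappa)\big)\le C\,(T_*/T)^{1/4}.$$

A fine layer consists mostly of rarely firing units, whose firing rates are exponentially sensitive to the previous layer. We show that it can only be predictable if the previous layer is also predictable and is twice as fine, apart from an event of small probability. These exceptional probabilities form a geometric series, so the depth drops out.

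The main difficulty is that different units can respond to the previous layer in opposite ways, and their number is unbounded. We handle this with convexity. Along suitable lines, no three well-separated states of the previous layer can all produce the required firing rates. We then move along such a line while barely changing the law of that layer. This last step is in the spirit of the counting argument of Erdős (1945) and the coupling method of Chatterjee (2019).

**Discussion of Assumptions** We use independence, Gaussianity, the ReLU activation and the absence of skip connections. We make no claim about correlated posteriors or other activations. The upper bound in Theorem 2 shows that the term in $|y|$ must vanish as $B\to\infty$ or $\sigma\to0$. In particular, if the noise floor shrinks with the width, so do our lower bounds. That upper bound concerns one input at a time, and its construction is exponentially wide in $B^2/\sigma^2$.

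**Comparison to Previous Results** Foong et al. (2020) show that two hidden layers can approximate any continuous mean function together with any continuous non-negative variance function. Theorem 2 shows that this fails at every depth once the means are bounded and the variances have a floor. The experiment of Sharma et al. (2023) uses one tanh architecture. A noisy tanh unit has magnitude of order at least $\sigma$ with constant probability, so the rare, tiny activations that make the ReLU case difficult do not arise there.

## 5 Is One Deterministic Layer Enough?

It might seem that the bound reflects an accumulation of errors in the hidden layers. In fact, these errors can all be averaged away if the output weights are exact.

**Theorem 3** (Universality With a Deterministic Output Layer). *Let $\sigma,\varepsilon>0$, let $\mathcal X\subset\mathbb R^d$ be compact, and let $\tilde f:\mathbb R^m\times\mathcal X\to\mathbb R^n$ be continuous. There is a ReLU network $f$ with three hidden layers such that, for $Z\sim\mathcal N(0,I_m)$,*
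$$\sup_{x\in\mathcal X}d_{\rm BL}\big(f(x),\tilde f(Z,x)\big)\le\varepsilon.$$
*Its hidden weights and biases are independent Gaussians with means in $[-1,1]$ and standard deviation exactly $\sigma$. Its output layer is deterministic, with parameters in $[-1,1]$.*

The proof uses redundancy, as in von Neumann (1956), and extracts $Z$ from the fluctuations of the first layer. It shows that deterministic hidden units are unnecessary for weak approximation. It also complements the observation of Sharma et al. (2023) that networks with *only* the last layer stochastic are generally not UCDAs for regression: ReLU networks with every layer *except* the last stochastic are.

## 6 Discussion

We asked how much noise a universal ReLU network can tolerate when its parameters are independent Gaussians with bounded means and a fixed noise floor. Every hidden layer can be noisy. Once the output layer is noisy too, no choice of width or depth avoids a variance proportional to the size of the prediction. For this family, partial stochasticity is therefore necessary for universality.

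We have not optimised the constants or the exponent $1/7$. We also do not know whether the logarithm in Theorem 2 is needed, that is, whether depth helps by more than a constant factor.

---

# Supplementary Materials

## A Proofs

### A.1 Preliminaries

Unmarked norms are Euclidean. Given the state $h$ of one layer, the pre-activations $z_i$ of the next are independent $\mathcal N(a_i(h),s_i(h)^2)$, where
$$a_i(h)=\mu_{i0}+\sum_j\mu_{ij}h_j,\qquad s_i(h)^2=\sigma_{i0}^2+\sum_j\sigma_{ij}^2h_j^2.$$
Here $|\mu_{ij}|\le B$ and $\sigma_{ij}\ge\sigma$, and the index $0$ denotes the bias. Hence
$$s_i(h)\ge\sigma\rho(h),\qquad |a_i(h)|\le B(1+\|h\|_1)\le B\sqrt{1+K(h)}\,\rho(h).\tag{1}$$
The standard Gaussian tail $\bar\Phi$ satisfies
$$\bar\Phi(t')\ge e^{(t^2-t'^2)/2}\,\bar\Phi(t)\quad(0\le t'\le t),\qquad -(\log\bar\Phi)'(t)\le t_++1\quad(t\in\mathbb R).\tag{2}$$

**Lemma 3** (Active Units). *Let $z\sim\mathcal N(a,s^2)$ with $s\ge\sigma$, and condition on $z>0$. Let $\gamma$ be the reciprocal of the supremum of the conditional density.*

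*(a) If $a\ge0$, then $\gamma\ge\sigma$.*

*(b) If $a<0$, then $u=z/\gamma$ satisfies $\mathbb Eu\le1$, $\ 1/3\le\mathbb Eu^2\le2$ and $\mathbb Eu^4\le24$. Moreover, if $\omega$ is independent of $u$ and $|\omega|\le1/10$, then*
$$\chi^2\big(\mathrm{Law}((1+\omega)u)\,\|\,\mathrm{Law}(u)\big)\le C\big(|\mathbb E\omega|+\mathbb E\omega^2\big)^2.$$

*Proof.* In case (a), the density is at most $2/(\sqrt{2\pi}s)\le1/\sigma$.

In case (b), $u$ has density $e^{-\psi(u)}$ on $(0,\infty)$, where $\psi(u)=pu+qu^2$ with $p,q\ge0$. This density is at most $1$, so $u$ stochastically dominates a uniform variable on $[0,1]$. By log-concavity, its hazard rate increases from $1$, so $u$ is dominated by a standard exponential variable. The moment bounds follow.

For fixed $\omega$, the likelihood ratio is
$$R_\omega(u)=(1+\omega)^{-1}\exp\big(\psi(u)-\psi(u/(1+\omega))\big).$$
For $|\omega|\le1/10$, the exponent is at most $\psi(u)/5$, and its first two $\omega$-derivatives are bounded in magnitude by $C\psi(u)$. Taylor's theorem gives
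$$|\mathbb E_\omega R_\omega(u)-1|\le C\big(|\mathbb E\omega|+\mathbb E\omega^2\big)(1+\psi(u))^2e^{\psi(u)/5}.$$
Now square and integrate against $e^{-\psi}$. Since $\psi(u/2)\le\psi(u)/2$, we have
$$\int(1+\psi)^4e^{-3\psi/5}\le C\int e^{-\psi/2}\le C\int_0^\infty e^{-\psi(u/2)}\,du=2C.\qquad\blacksquare$$

### A.2 Proof of Proposition 1

Write $T=\lambda T_*$. We may assume that $\lambda$ exceeds a large absolute constant, since otherwise the claim is trivial. Set
$$\theta=\frac T{10},\qquad r^2=\frac{128\log\theta}{\theta^2\sigma^2},\qquad \eta=(r^2T)^{1/3}.$$
We have $\theta\sigma^2=\lambda\Lambda/10$ and $\log\theta\le\log\lambda+3\Lambda$. Since $\eta^3=1280\log\theta/(\theta\sigma^2)$, it follows that
$$\theta>16,\qquad\theta\sigma^2\ge6B_x,\qquad r\le\eta^3\sigma,\qquad \eta\le C\lambda^{-1/4}.\tag{3}$$
In particular, $\eta$ is as small as we need. Because $G(T,\kappa)\subseteq G(T,\max\{\kappa,T^2\})$, we may also assume $\kappa\ge T^2$.

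Fix the transition from one layer to the next. For a state $h$ of the earlier layer, define
$$I(h)=\{i:a_i(h)\le-\theta s_i(h)^2\},$$
$$U(h)=\sum_{i\in I(h)}\mathbb P(z_i>0\mid h),\qquad V(h)=\sum_i\mathbb P(z_i>1/\theta\mid h).$$
Thus $U$ is the expected number of firings among the rarely firing units, and $V$ is the expected number of activations above $1/\theta$. The central object is the deterministic set
$$A=\{h:\ U(h)\ge\kappa/4,\ \ V(h)\le2\theta^2\kappa\}.$$
We first show that the next layer rarely lies in $G(T,\kappa)$ unless $h\in A$.

**Lemma 4.** *If $h\notin A$, then $\mathbb P(z_+\in G(T,\kappa)\mid h)\le C/T^2$.*

*Proof.* We use Chebyshev's inequality for sums of independent indicators, whose variance is at most their mean. Let $K=K(z_+)$ and $Y=\#\{i:z_i>1/\theta\}$. If $z_+\in G(T,\kappa)$, then
$$Y\le\theta^2\rho(z_+)^2\le\min\{\theta^2\kappa,\ K/100\}.$$

If $V(h)>2\theta^2\kappa$, then $\mathbb P(Y\le\theta^2\kappa)\le4/V(h)\le C/T^2$.

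Suppose instead that $U(h)<\kappa/4$. Except with probability $4/\kappa\le4/T^2$, fewer than $\kappa/2$ units of $I(h)$ fire. On this event, $z_+\in G(T,\kappa)$ forces the number $X$ of firing units outside $I(h)$ to satisfy $X\ge K/2\ge T^2/2$. It also forces $Y\le X/50$.

For $i\notin I(h)$, put $t=-a_i/s_i<\theta s_i$ and $v=1/(\theta s_i)\le1$. By (2),
$$\mathbb P(z_i>1/\theta\mid z_i>0)=\frac{\bar\Phi(t+v)}{\bar\Phi(t)}\ge e^{-v(\theta s_i+v+1)}\ge e^{-3}.$$
Given the set of firing units, $Y$ therefore dominates a $\mathrm{Binomial}(X,e^{-3})$ variable. Since $1/50<e^{-3}/2$, the conditional probability that $Y\le X/50$ is at most $4e^3/X\le C/T^2$. ∎

Next, we show that predictability passes to the earlier layer.

**Lemma 5.** *If $A$ is non-empty, there is $\kappa'$ such that $\rho(h)^2\le\kappa'\le K(h)$ for every $h\in A$.*

*Proof.* It suffices to show $\rho(h)^2\le K(h')$ for all $h,h'\in A$, since we can then take $\kappa'=\sup_A\rho^2$. Suppose that $K(h')<\rho(h)^2$. By (1), every unit $i$ satisfies
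$$\frac{1/\theta-a_i(h')}{s_i(h')}\le\frac{1+\sqrt2B\rho(h)\rho(h')}{\sigma\rho(h')}\le\frac{3B\rho(h)}\sigma.$$
For $i\in I(h)$, on the other hand,
$$t_i:=-\frac{a_i(h)}{s_i(h)}\ge\theta\sigma\rho(h)\ge\frac{6B\rho(h)}{\sigma}.$$
By (2), such units satisfy
$$\mathbb P(z_i>1/\theta\mid h')\ge\bar\Phi(t_i/2)\ge e^{3\theta^2\sigma^2/8}\,\mathbb P(z_i>0\mid h).$$
Now $e^{3\theta^2\sigma^2/8}\ge e^{9\theta/4}>8\theta^2$. Summing over $I(h)$ gives $V(h')>8\theta^2U(h)\ge2\theta^2\kappa$, a contradiction. ∎

We now show that $A$ is thin in certain directions. Call $v$ *admissible at* $h\ge0$ if $|v_j|\le h_j$ for all $j$ and at least one of the following holds:

- [a] $v=re_j$ for a coordinate vector $e_j$;
- [b] $v=r^2h$;
- [c] $\|v\|^2-\langle v,h\rangle^2/\rho(h)^2\ge r^2/2$.

**Lemma 6** (No Three Points on a Line). *Let $h\in A$, let $v$ be admissible at $h$, and let $\alpha,\alpha'\ge1$. Then $h+\alpha v$ and $h-\alpha'v$ do not both lie in $A$.*

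*Proof.* Fix $i\in I(h)$ and drop it from the notation. Write $s=s(h)$, $\vartheta=-a(h)/s^2\ge\theta$ and $t=\vartheta s$. The function $H(g)=a(g)+t\,s(g)$ is convex and vanishes at $h$. Admissibility gives $s(h\pm v)\le2s$. We claim that
$$\max_\pm H(h\pm v)\ge\frac{\theta\sigma^2r^2}{8}=\frac{16\log\theta}\theta.\tag{4}$$

*Case* [c]. Let $\tilde h=(\sigma_0,\sigma_1h_1,\dots)$ and $\tilde v=(0,\sigma_1v_1,\dots)$, so that $s(h\pm v)=\|\tilde h\pm\tilde v\|$. Let $v_\parallel$ be the signed component of $\tilde v$ along $\tilde h$, and let $v_\perp$ be the length of the remainder. Then
$$v_\perp^2=\min_{\zeta\in\mathbb R}\|\tilde v-\zeta\tilde h\|^2\ge\sigma^2\min_{\zeta\in\mathbb R}\big(\zeta^2+\|v-\zeta h\|^2\big)=\sigma^2\Big(\|v\|^2-\frac{\langle v,h\rangle^2}{\rho(h)^2}\Big)\ge\frac{\sigma^2r^2}2.$$
Since $s(h\pm v)^2=(s\pm v_\parallel)^2+v_\perp^2$ and $s(h\pm v)\le2s$, we have $s(h\pm v)\ge s\pm v_\parallel+v_\perp^2/(4s)$. Averaging over the two signs cancels the linear terms of $H$. What remains is at least $\vartheta v_\perp^2/4$, which proves (4).

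For the other two cases, convexity gives
$$\max_\pm H(h\pm v)\ge|\partial_vH(h)|,\qquad\partial_vH(h)=\sum_j(\mu_j+\vartheta\sigma_j^2h_j)v_j.$$

*Case* [b]. Using $a(h)+\vartheta s^2=0$, we get $\partial_vH(h)=-r^2(\mu_0+\vartheta\sigma_0^2)$. Its magnitude is at least $r^2(\theta\sigma^2-B)\ge\theta\sigma^2r^2/2$.

*Case* [a]. If $h_j^2\le\rho(h)^2/2$, then [c] holds. Otherwise $h_j>1$, so $\partial_vH(h)\ge r(\theta\sigma^2-B)\ge\theta\sigma^2r^2/2$, because $r\le1$.

This establishes (4). Now let $t_0=t-6(\log\theta)/t$. It is non-negative because $t^2\ge\theta^2\sigma^2\ge6\theta$. Hence
$$H_0(g)=a(g)+t_0s(g)-1/\theta$$
is convex, and it is negative at $h$. At the point $h\pm v$ supplied by (4), the bounds $s(h\pm v)\le2s$ and $s/t\le1/\theta$ give
$$H_0(h\pm v)\ge\frac{16\log\theta-12\log\theta-1}{\theta}>0.$$
By convexity, $H_0$ stays positive further along that ray. So $H_0(g)>0$ for at least one $g\in\{h+\alpha v,\ h-\alpha'v\}$. For this $g$, (2) yields
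$$\mathbb P(z_i>1/\theta\mid g)\ge\bar\Phi(t_0)\ge e^{t(t-t_0)/2}\,\bar\Phi(t)=\theta^3\,\mathbb P(z_i>0\mid h).$$
The choice of $g$ may depend on $i$. Summing over $i\in I(h)$ nevertheless gives
$$V(h+\alpha v)+V(h-\alpha'v)\ge\theta^3U(h)\ge\theta^3\kappa/4>4\theta^2\kappa.$$
One of the two points therefore violates the definition of $A$. ∎

The final lemma says that a random layer rarely lands in $A$ unless it is twice as fine.

**Lemma 7.** *Let the coordinates of $h$ be the positive parts of independent Gaussians with arbitrary means and standard deviations at least $\sigma$. Then*
$$\mathbb P\big(h\in A,\ K(h)<4T^2\rho(h)^2\big)\le C\eta.$$

*Proof.* Condition on the active set $J=\{j:h_j>0\}$, and let $K=|J|$. The coordinates in $J$ remain independent. Let $\gamma_j$ be their scales from Lemma 3.

*Case 1: some $j\in J$ has $\gamma_j\ge r/\eta$.* Fix the other coordinates, and let $S$ be the set of values $h_j>0$ for which $h\in A$. By Lemma 6[a], $S$ has no three points with consecutive gaps of at least $r$. (The middle value would exceed $r$, making $re_j$ admissible.) Each residue class modulo $r$ thus meets $S$ at most twice, so $S$ has Lebesgue measure at most $2r$. Its probability is at most $2r/\gamma_j\le2\eta$.

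*Case 2: every $j\in J$ has $\gamma_j<r/\eta$.* By (3), $\gamma_j<\eta^2\sigma$, so Lemma 3(b) applies to every active coordinate. Let
$$\Gamma=\sum_{j\in J}\gamma_j^2,\qquad\bar\Gamma=\max\{\Gamma,1\}.$$
Then $\Gamma/3\le\mathbb E\|h\|^2\le2\Gamma$ and $\sum_j\mathbb Eh_j^4\le24\eta^4\Gamma$. Draw independent uniform signs $\xi_j$. By Chebyshev's inequality, the event
$$\mathcal R=\Big\{\big|\|h\|^2-\mathbb E\|h\|^2\big|\le\bar\Gamma/12,\quad\Big|\sum_j\xi_jh_j^2\Big|\le\bar\Gamma/12\Big\}$$
fails with probability at most $C\eta^4$. On $\mathcal R$, we have $\rho(h)^2\le4\bar\Gamma$. If $K>16T^2\bar\Gamma$, the event in the lemma can occur only outside $\mathcal R$, and we are done. So assume
$$K\le16T^2\bar\Gamma.\tag{5}$$

Let $M=\lceil1/\eta\rceil$, and define a random line by
$$\omega_j=\begin{cases}2r^2&\text{if }\Gamma\le1,\\ 4r\xi_j/\sqrt\Gamma&\text{if }\Gamma>1,\end{cases}\qquad v_j=\omega_jh_j,\qquad h^{(k)}=h+kv\quad(1\le k\le M).$$
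By (3), $M|\omega_j|\le1/10$.

*On $\mathcal R$, at most two of the indices $k$ have $h^{(k)}\in A$.* If $\Gamma\le1$, then $v$ is a multiple of $r^2h^{(k)}$ by a factor of at least $1$, and Lemma 6[b] applies to the middle one of any three points. If $\Gamma>1$, then $\|h\|^2\ge\Gamma/4$ on $\mathcal R$, so
$$\|v\|^2-\frac{\langle v,h\rangle^2}{\rho(h)^2}\ge\frac{16r^2}\Gamma\Big(\frac\Gamma4-\frac\Gamma{36}\Big)\ge2r^2.$$
The quantity $\|v\|^2\rho(g)^2-\langle v,g\rangle^2$ is constant along the line $g=h+kv$, and $\rho(h^{(k)})\le2\rho(h)$. Also $|v_j|\le h^{(k)}_j$. Hence $v$ is admissible of type [c] at each $h^{(k)}$, and Lemma 6 applies again.

*Each $h^{(k)}$ has almost the same law as $h$.* Its active coordinates $(1+k\omega_j)h_j$ are independent. By Lemma 3(b), each has $\chi^2$-divergence at most $CM^4r^4/\bar\Gamma^2$ from the law of $h_j$. By (5), these divergences sum to at most
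$$CM^4r^4T^2=CM^4\eta^6\le C\eta^2.$$
Since $1+\chi^2$ is multiplicative over independent coordinates, the total variation distance between the laws of $h^{(k)}$ and $h$ is at most $C\eta$.

Combining the two observations,
$$M\big(\mathbb P(h\in A)-C\eta\big)\le\sum_{k=1}^M\mathbb P(h^{(k)}\in A)\le2+CM\eta^4.$$
Thus $\mathbb P(h\in A)\le C\eta$. Averaging over $J$ completes the proof. ∎

*Proof of Proposition 1.* Let $p_\ell(T)=\sup_\kappa\mathbb P(h^\ell\in G(T,\kappa))$. At the input, (1) and (3) give
$$|a_i(x)|\le B_x\rho(x)^2<\theta s_i(x)^2.$$
Thus $I(x)$ is empty and $x\notin A$. Lemma 4 gives $p_1(T)\le C/T^2$.

For $\ell\ge1$, form $A$ from the transition between layers $\ell$ and $\ell+1$. By Lemma 4,
$$\mathbb P(h^{\ell+1}\in G(T,\kappa))\le C/T^2+\mathbb P(h^\ell\in A).$$
If $h^\ell\in A$ and $K(h^\ell)\ge4T^2\rho(h^\ell)^2$, then $h^\ell\in G(2T,\kappa')$ by Lemma 5. The rest of the event $\{h^\ell\in A\}$ has probability at most $C\eta$, by Lemma 7 applied conditionally on $h^{\ell-1}$. Since $T\ge\lambda$, we obtain
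$$p_{\ell+1}(T)\le p_\ell(2T)+C(T_*/T)^{1/4}.$$
Iterating down to the first layer gives
$$p_\ell(T)\le C(T_*/T)^{1/4}\sum_{k\ge0}2^{-k/4}.\qquad\blacksquare$$

### A.3 Proof of Theorem 1

Let $R=\sigma^3|y|/(\Lambda\delta^2)$ and $\pi_0=R^{-1/7}$. We may assume $R^{5/7}\ge8$. Write $E=\{|f(x)-y|\le\delta\}$, $h=h^L$, $K=K(h)$ and $\rho=\rho(h)$. We discard four parts of $E$.

1. Given $h$, the output is Gaussian with standard deviation at least $\sigma\rho$. Hence $\mathbb P(E,\ \rho>\delta/(\sigma\pi_0))\le\pi_0$.

2. If $b$ has standard deviation at least $\delta/\pi_0$, then $\mathbb P(E)\le\pi_0$. Otherwise, Chebyshev's inequality applies to $b$. In both cases, $\mathbb P(E,\ |b|>B+\delta/\pi_0^2)\le\pi_0$.

3. Condition on $h^{L-1}$, on the active set $J$ of $h$, and on $(w,b)$. With $\gamma_j$ as in Lemma 3, put $D^2=\sum_{j\in J}w_j^2\gamma_j^2$. Applying Lemma 1 to the variables $h_j/\gamma_j$ gives $\mathbb P(E,\ D>\delta/\pi_0)\le3\pi_0$.

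4. Under the same conditioning, split $J$ into $J_+$ and $J_-$ according to whether the mean pre-activation is non-negative or negative. By Lemma 3(b), $\sum_{J_-}|w_j|h_j$ has conditional mean at most $D\sqrt K$. It therefore exceeds $D\sqrt K/\pi_0$ with probability at most $\pi_0$.

Lemma 3(a) and Cauchy–Schwarz also give $\sum_{J_+}|w_j|h_j\le D\rho/\sigma$. So, outside an event of probability $6\pi_0$, the event $E$ implies $\rho\le\delta/(\sigma\pi_0)$ and
$$|y|\le\delta+B+\frac\delta{\pi_0^2}+\frac{\delta^2}{\sigma^2\pi_0^2}+\frac{\delta\sqrt K}{\pi_0^2}.$$
Since $\delta\ge\sigma$, $\sigma\le1$ and $\Lambda\ge B\ge1$, each of the first four terms is at most
$$\frac{\Lambda\delta^2}{\sigma^3\pi_0^2}=\frac{|y|}{R^{5/7}}\le\frac{|y|}8.$$
Therefore
$$\sqrt K\ge\frac{\pi_0^2|y|}{2\delta}=T\cdot\frac\delta{\sigma\pi_0},\qquad\text{where }T=\tfrac12R^{4/7}T_*\ge T_*.$$
It follows that $h\in G(T,\kappa)$ with $\kappa=\delta^2/(\sigma\pi_0)^2$. Proposition 1 now gives
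$$\mathbb P(E)\le6\pi_0+C\,(R^{4/7})^{-1/4}\le CR^{-1/7}.\qquad\blacksquare$$

### A.4 Proof of Theorem 2

*Lower bound.* The output bias alone gives $\mathbb E(f(x)-y)^2\ge\sigma^2$. Let $\delta^2=c_1\sigma^3|y|/\Lambda$, where $c_1$ is a small absolute constant. If $\delta\ge\sigma$, Theorem 1 gives $\mathbb P(|f(x)-y|\le\delta)\le1/2$, so the mean squared error is at least $\delta^2/2$. If $\delta<\sigma$, it is at least $\sigma^2>\delta^2$. The bound follows.

*Upper bound.* Use one hidden layer of $N$ identically distributed units, and give every parameter standard deviation $\sigma$. Each hidden bias has mean $-B$, and each weight from input $j$ has mean $-B\,\mathrm{sign}(x_j)$. The pre-activations are then $\mathcal N(a,s^2)$ with
$$a=-B(1+\|x\|_1),\qquad s^2=\sigma^2\rho(x)^2.$$
On the cube, $\|x\|_1\ge\|x\|_2^2$, so $|a|/s^2=B_x/\sigma^2$.

Let $m_k=\mathbb Ez_+^k$. Gaussian integration by parts gives $m_3+|a|m_2=2s^2m_1$. Hence $m_2\le2\sigma^2m_1/B_x$, and $m_1\le m_2/m_1\le2$.

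Take $N=1+\lfloor|y|/(\sigma m_1)\rfloor$. Give the output bias mean zero, and give each output weight mean $y/(Nm_1)\in[-\sigma,\sigma]$. Then $\mathbb Ef(x)=y$ and
$$\operatorname{Var}f(x)\le\sigma^2+2\sigma^2Nm_2\le\sigma^2+\frac{4\sigma^4}{B_x}\Big(m_1+\frac{|y|}\sigma\Big)\le9\sigma^2+\frac{4\sigma^3|y|}{B_x}.\qquad\blacksquare$$

### A.5 Proof of Corollary 1

(a) Consider the open interval of radius $|y|^{1/4}$ around $y$. As $|y|\to\infty$, its probability under $y+\xi$ tends to $1$. By Theorem 1, its probability under $f(x)$ tends to $0$ uniformly over $\mathcal F(B,\sigma)$. This proves the total variation statement. The portmanteau theorem gives the statement about weak limits.

(b) Write $h=h^L$. Given $h$, the variable $g(x)$ is Gaussian with standard deviation $s\ge\sigma\|h\|$. Its conditional mean $\bar g$ satisfies $|\bar g|\le B\sqrt{K(h)}\,\|h\|$. The Gaussian density bound and Chebyshev's inequality give
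$$\mathbb P\big(|g(x)-y|\le\delta,\ s>\delta^{3/4}\big)\le\delta^{1/4},\qquad\mathbb P\big(s\le\delta^{3/4},\ |g(x)-\bar g|>\delta^{1/2}\big)\le\delta^{1/2}.$$
Outside these events, and for small $\delta$, the event $|g(x)-y|\le\delta$ implies $\|h\|\le\delta^{3/4}/\sigma\le1$ and $|\bar g|\ge|y|/2$. Hence
$$\sqrt{K(h)}\ge\frac{\sigma|y|}{2B\delta^{3/4}}.$$
Thus $h\in G(T,2)$ with $T=\sigma|y|/(2\sqrt2B\delta^{3/4})$. This $T$ tends to infinity as $\delta\to0$, so Proposition 1 finishes the proof. ∎

### A.6 Proof of Theorem 3

Let $a(h)$ be an affine form with coefficients in $[-1,1]$. An *$N$-fold copy* of $a$ consists of $N$ units with mean pre-activation $a(h)$ and $N$ units with mean pre-activation $-a(h)$. Its *readout* is the sum of the first group minus the sum of the second. For a standard Gaussian $\xi$,
$$\mathbb E(a+s\xi)_+-\mathbb E(-a+s\xi)_+=a.$$
Given $h$, the readout therefore has mean $Na(h)$ and variance at most $2N\sigma^2\rho(h)^2$.

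*First layer.* Use $N$-fold copies of $1,x_1,\dots,x_d$, together with $m$ separate $N$-fold copies of the zero form. Form $u\in\mathbb R^{1+d+m}$ by dividing the first $d+1$ readouts by $N$ and the last $m$ by $\sqrt N$.

As $N\to\infty$, the first $d+1$ coordinates converge to $(1,x)$ in $L^2$, uniformly on $\mathcal X$. The last $m$ equal $\rho(x)\zeta_N$, where the law of $\zeta_N$ does not depend on $x$. By the central limit theorem, $\zeta_N$ converges in law to $\nu Z$, with $\nu^2=2\sigma^2\operatorname{Var}(\xi_+)>0$. Thus $u$ converges to $(1,x,\nu\rho(x)Z)$ in $d_{\rm BL}$, uniformly on $\mathcal X$.

Choose $R$ with $\mathbb P(\|Z\|>R)\le\varepsilon/8$. The map $(z,x)\mapsto(x,\nu\rho(x)z)$ has a continuous inverse. Lemma 2 therefore provides $F(u)=\sum_k\alpha_k\langle c_k,u\rangle_+$, with $\alpha_k\in\mathbb R^n$, such that
$$\|F(1,x,\nu\rho(x)z)-\tilde f(z,x)\|\le\varepsilon/4\qquad(x\in\mathcal X,\ \|z\|\le R).$$
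By homogeneity, we may take $\|c_k\|_\infty\le1$. Since $F$ is Lipschitz, we can fix $N$ so large that
$$\sup_{x\in\mathcal X}d_{\rm BL}\big(F(u),\tilde f(Z,x)\big)\le3\varepsilon/4.$$

*Remaining layers.* Each coordinate $u_j$ is a linear form in $h^1$ with coefficients in $[-1,1]$. Let the second layer consist of an $N'$-fold copy of each, with readout $S_j$. Let unit $k$ of the third layer have mean pre-activation $\sum_jc_{kj}S_j$. All of these mean weights lie in $[-1,1]$.

With $N$ fixed, we have $\mathbb E(S_j-N'u_j)^2=O(N')$ and $\mathbb E\rho(h^2)^2=O(N')$, uniformly on $\mathcal X$. The pre-activation of unit $k$, divided by $N'$, therefore converges to $\langle c_k,u\rangle$ in $L^2$ as $N'\to\infty$, again uniformly. The deterministic output
$$f(x)=\frac1{N'}\sum_k\alpha_kh^3_k$$
consequently converges to $F(u)$ in the same sense. For large $N'$, its weights lie in $[-1,1]$ and the additional error is at most $\varepsilon/4$. ∎
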